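\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb, hyperref, mathtools, enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title[When Coin Tosses Are Enough]{When Coin Tosses Are Enough:\\
Sharp Moment Bounds under Bounded Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How large can a central moment of a statistic be if no single observation
can move it very far? Let $F$ be a real function of $n$ independent random
variables that changes by at most $c_i$ when the $i$-th variable is changed,
and let $Z$ be standard normal. We prove that
$\E|F-\E F|^r\le(\frac14\sum c_i^2)^{r/2}\,\E|Z|^r$ for every real $r\ge2$,
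with the best constant that does not depend on $n$. This was known for
weighted sums of fair signs (Haagerup) and, by a martingale argument, for
$r\ge5$ (Pinelis). The martingale statement is false at $r=4$.
We also show that when $n$ and $\sum c_i^2$ are fixed, the exact worst case is
a rescaled binomial variable, for every even order $r$ and every real
$r\ge6$. For $r\ge6$ this comes from an extension of Hoeffding's binomial
comparison theorem to summands with unequal ranges.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the worst case for a Chebyshev bound of higher order.
Let $S_n(p)$ denote a binomial random variable with parameters $n,p$, centered
at its mean. To estimate an unknown $p$ by the $r$-th moment Chebyshev
inequality one needs the number $\max_{0\le p\le1}\E|S_n(p)|^r$. For even
$r$ this maximum is the subject of (Jennings-Shaffer, Skinner and Waymire,
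2017), where it is located at $p=\frac12$ for large $n$, and where its normal
limit is used to suggest a choice of $r$. The starting point there is
Bhattacharya's observation that fourth moments justify a poll of size $775$
when second moments ask for $2000$.

Most statistics are not binomial. Observations may have different laws and
different weights, and may be combined nonlinearly. Consider then independent
random variables $X_1,\dots,X_n$ with values in arbitrary measurable spaces,
and let $F=f(X_1,\dots,X_n)$, where $f$ is real, measurable, and has
{\it bounded differences}:
\begin{equation}\label{bd}
|f(x)-f(x')|\le c_i\quad\text{whenever $x$ and $x'$ differ only in coordinate $i$.}
\end{equation}
With $Z$ standard normal, write
\[
\sigma^2=\frac14\sum_{i=1}^nc_i^2,\qquad
\gamma_r=\E|Z|^r=\frac{2^{r/2}}{\sqrt\pi}\,\Gamma\Big(\frac{r+1}2\Big).
\]
The inequalities of (Hoeffding, 1963) and (McDiarmid, 1989) rest on the fact
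that the exponential moments of $F-\E F$ are at most those of $\sigma Z$. Is
the same true of its absolute moments? And for a given $n$, can any such
statistic be worse than a binomial one?

When $F$ is a weighted sum of fair signs, the first question asks for the best
constant in Khintchine's inequality. The answer is yes for all $r\ge2$
(Haagerup, 1981), the range $2<r<3$ being the difficult one. For these sums
equal weights are extremal when $r\ge3$; see (Efron, 1969), (Eaton, 1970) and
(Komorowski, 1988). For general $F$ the usual tool is a martingale whose
$i$-th increment lies in a predictable interval of length $c_i$; see (Bentkus,
2007) and (Pinelis, 2006). Theorem 4.2 of the latter paper answers the first
question for $r\ge5$, and this is the best earlier result known to us. On the
second question, the comparison theorem of (Hoeffding, 1956) covers sums whose
terms have equal ranges. Related binomial comparisons, under variance or
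asymmetry constraints, are given in (Bentkus, 2004) and (Pinelis, 2007).

Part $(a)$ of the theorem below answers the first question for all $r\ge2$.
Part $(b)$ answers the second for all even $r$ and all real $r\ge6$. Part $(c)$
is the comparison on which most of $(b)$ rests.

\begin{theorem}\label{mainthm}
Let $X_1,\dots,X_n$ be independent and let $F=f(X_1,\dots,X_n)$ satisfy
\eqref{bd}.
\begin{enumerate}[label=$(\alph*)$]
\item For every real $r\ge2$,
\[
\E|F-\E F|^r\le\gamma_r\,\sigma^r,
\]
and $\gamma_r$ is the smallest constant that is valid for all $n$.
\item If $r=2$, $r=4$, or $r$ is a real number with $r\ge6$, then for every $n$,
\[
\E|F-\E F|^r\le\Big(\frac1n\sum_{i=1}^nc_i^2\Big)^{r/2}
\max_{0\le p\le1}\E|S_n(p)|^r .
\]
For each $n$ and each value of $\sum c_i^2$, a multiple of a binomial
variable gives equality.
\item Let $\xi_1,\dots,\xi_n$ be independent with $|\xi_i|\le a_i$, and put
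$a=(\frac1n\sum a_i^2)^{1/2}$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with
values $\pm a$ and mean $\frac1n\sum\E\xi_i$. Then for all real $\tau$ and
all real $r\ge6$,
\[
\E(\xi_1+\dots+\xi_n-\tau)_+^r\le\E(\zeta_1+\dots+\zeta_n-\tau)_+^r .
\]
\end{enumerate}
\end{theorem}

For $0<r\le2$ the best constant in place of $\gamma_r$ is $1$, by the case
$r=2$, Jensen's inequality and the example of one fair sign. So the best upper
constants in Khintchine's inequality persist, at every order $r>0$, for all
functions with bounded differences. Part $(b)$ shows that the binomial maximum
studied by Jennings-Shaffer, Skinner and Waymire is the exact $n$-variable
constant for this whole class. For instance, $\E S_n^4(p)=npq+3n(n-2)p^2q^2$
with $q=1-p$, which gives the sharp bound
\[
\E(F-\E F)^4\le\Big(3-\frac2n\Big)\sigma^4,\qquad n\ge2 .
\]
Two examples show what cannot be expected.

\medskip
\noindent{\bf Counter example to Theorem \ref{mainthm}$(a)$ for martingales:}
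For small $a>0$ let $\theta=\frac{2a}{3Z}$ if $|Z|>\sqrt a$, and $\theta=0$
otherwise. Given $Z$, let $Y$ equal $a(\theta\pm1)$ with probabilities
$\frac12(1\mp\theta)$. Its first three conditional moments are $0$,
$a^2(1-\theta^2)$ and $2a^3\theta(1-\theta^2)$, and the fourth is
$a^4(1+o(1))$. Hence, for $a$ small enough,
\[
\E(Z+Y)^4=3+6a^2+\tfrac{11}3a^4+o(a^4)>3(1+a^2)^2 .
\]
Replacing $Z$ by a long normalized simple random walk gives a martingale with
increments in predictable intervals, with $\sigma^2=1+a^2$, and with fourth
moment greater than $\gamma_4\sigma^4$.

\medskip
\noindent{\bf Counter example to Theorem \ref{mainthm}$(b)$ for $r$ slightly above $2$:}
Take $n=3$ and $\sigma=1$. A normalized sum of two of three fair signs has
$r$-th absolute moment $2^{(r-2)/2}\ge1+\frac{r-2}4\log4$. As $r\downarrow2$
the maximizing $p$ tends to $\frac12$, so the right side of $(b)$ is
$1+\frac{r-2}4(\log3+o(1))$, which is smaller. We leave it as an open problem
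whether $(b)$ holds for $3\le r<4$ and $4<r<6$.

\section{Proofs and Remarks}

By a {\it coin} of {\it radius} $a\ge0$ and {\it bias} $\theta\in[-1,1]$ we
mean a random variable $Y$ equal to $a(\theta\pm1)$ with probabilities
$\frac12(1\mp\theta)$. Every centered two-valued variable is a coin, and
\begin{equation}\label{coin}
\begin{gathered}
\E Y=0,\qquad \E Y^2=a^2(1-\theta^2),\qquad \E Y^4=a^4(1+2\theta^2-3\theta^4),\\
|\E e^{itY}|^2=\cos^2at+\theta^2\sin^2at .
\end{gathered}
\end{equation}
The first lemma removes the nonlinearity. The passage to two-point marginals
is a known device; see (Owhadi et al., 2013) for its use with \eqref{bd}. We
apply it after a monotone rearrangement, and only then form the martingale, so
that the biases cannot depend on the past.

\begin{lemma}\label{reduce}
Under \eqref{bd}, for every convex $\varphi:\mathbb R\to\mathbb R$,
\[
\E\varphi(F-\E F)\le\max\E\varphi(Y_1+\dots+Y_n),
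\]
where the maximum is over independent coins $Y_i$ of radii $c_i/2$ and
arbitrary biases.
\end{lemma}

\begin{proof}
Take $k$ independent copies $X_{i,1},\dots,X_{i,k}$ of each $X_i$. The array
$f(X_{1,j_1},\dots,X_{n,j_n})$, indexed by $j\in\{1,\dots,k\}^n$, satisfies
\eqref{bd}. Two entries are independent unless their indices agree in some
coordinate. So for $g$ measurable and bounded on the range of $f$, the average
of $g$ over the array has mean $\E g(F)$ and variance $O(1/k)$. Since $f$ is
bounded and $\varphi$ is locally Lipschitz, letting $k\to\infty$ shows that it
suffices to treat $X_i$ uniform on $\{1,\dots,k\}$.

Sort every line of the array in the first direction into increasing order,
then every line in the second direction, and so on. This preserves the law of
$F$ and the oscillation of each sorted line. If two vectors satisfy
$u_j\le v_j+c$ for all $j$, then so do their increasing rearrangements. Hence
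sorting preserves both \eqref{bd} and any monotonicity in the other
directions. We may thus assume that $f$ is nondecreasing in each coordinate.

Put $\mu=\E F$. With the other laws fixed, $\E F$ and $\E\varphi(F-\mu)$ are
linear in the law of $X_1$. The laws with $\E F=\mu$ form a polytope whose
vertices have at most two atoms, and we replace the law of $X_1$ by a vertex
that maximizes $\E\varphi(F-\mu)$. Do the same for $X_2,\dots,X_n$ in turn.
Now $F$ is a nondecreasing function of independent Bernoulli variables $B_i$
with means $p_i$, and its martingale decomposition is
\[
F-\mu=\sum_{i=1}^nD_i(B_i-p_i),\qquad 0\le D_i=D_i(B_1,\dots,B_{i-1})\le c_i .
\]
For each $x$, the function $t\mapsto\E\varphi(x+t(B_n-p_n))$ is convex and is
smallest at $0$, so it is nondecreasing for $t\ge0$. We may therefore raise
$D_n$ to $c_n$. Repeat the argument for $D_{n-1}$ with the convex function
$x\mapsto\E\varphi(x+c_n(B_n-p_n))$, and continue down to $D_1$.
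\end{proof}

The next two lemmas compare an unequal pair with an equal one. Let
$\xi_1,\xi_2$ be independent, with values $\pm a_1,\pm a_2$ and means
$m_1,m_2$. Let $\zeta_1,\zeta_2$ be i.i.d., with values
$\pm\sqrt{(a_1^2+a_2^2)/2}$ and mean $(m_1+m_2)/2$. Put
\begin{gather*}
U=\xi_1+\xi_2,\qquad V=\zeta_1+\zeta_2,\\
s=a_1+a_2,\qquad d=a_1-a_2,\qquad m=m_1+m_2,\qquad y=m_1-m_2 .
\end{gather*}
Square brackets after a function denote divided differences.

\begin{lemma}\label{identity}
Suppose $a_1>a_2>0$ and $\psi\in C^4(\mathbb R)$. Let
$L(x)=\ell_0+\ell_1x+\ell_2x^2+\ell_3x^3$ interpolate $\psi$ at
$\pm s,\pm d$, and let $\chi(x)=\psi[-s,-d,d,s,x]$. Then
\begin{equation}\label{form}
\E\psi(V)-\E\psi(U)=\tfrac12\ell_2\,y^2+\ell_3\,y\,sd+(sd)^2\,\E\chi(V).
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi=L+\omega\chi$ with $\omega(x)=(x^2-s^2)(x^2-d^2)$. Here
$\omega(U)=0$, while $\omega(V)=(sd)^2$ because $V^2\in\{0,s^2+d^2\}$. Also
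$\E U=m$ and
\[
\E U^2=a_1^2+a_2^2+2m_1m_2,\qquad
\E U^3=a_1^2(m_1+3m_2)+a_2^2(m_2+3m_1).
\]
The same formulas for $V$ give $\E V=\E U$, $\E V^2-\E U^2=\frac12y^2$ and
$\E V^3-\E U^3=y\,sd$.
\end{proof}

\begin{lemma}\label{pair}
For all $a_1,a_2\ge0$, the inequality $\E\psi(U)\le\E\psi(V)$ holds in each of
the following cases:
\begin{enumerate}[label=$(\alph*)$]
\item $\psi(x)=(x-m)^4+\lambda(x-m)^2$, where $\lambda\ge0$ and
$m_i^2\le a_i^2/2$ for $i=1,2$;
\item $\psi(x)=(x-\tau)_+^6$, where $\tau\in\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry and continuity assume $a_1>a_2>0$, so that $0<d<s$. In case $(a)$,
$\chi=1$, $\ell_3=-4m$ and $\ell_2=6m^2+\lambda+s^2+d^2$. Since
$m^2\le s^2/2$, we have $\ell_3^2\le2\ell_2$, and \eqref{form} is nonnegative.

In case $(b)$, convexity gives
\[
\ell_2=\frac{\psi(s)+\psi(-s)-\psi(d)-\psi(-d)}{2(s^2-d^2)}\ge0 .
\]
By the Hermite--Genocchi formula, $24\chi(x)$ is an average of $\psi^{(4)}$
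over convex combinations of $\pm s,\pm d,x$. So $\chi$, like $\psi^{(4)}$, is
nonnegative, nondecreasing and convex, and
$\E\chi(V)\ge\chi(m)\ge\chi(-s)\ge0$. By \eqref{form} it is enough to prove
\begin{equation}\label{disc}
\ell_3^2\le2\ell_2\,\chi(-s).
\end{equation}

Suppose first that $\tau<-s$. Rescale so that $\tau=-1$ and $0<d<s<1$. Only
the values of $\psi$ on $(-1,\infty)$ enter \eqref{disc}, and division of
$(1+x)^6$ by $\omega$ gives
\begin{gather*}
\chi(-s)=15-6s+2s^2+d^2,\qquad \ell_3=20+6s^2+6d^2,\\
\ell_2=15+15s^2+15d^2+s^4+s^2d^2+d^4 .
\end{gather*}
Dropping the last two terms of $\ell_2$, we find
\begin{align*}
\ell_2\chi(-s)-\tfrac12\ell_3^2
&\ge(5-9s+5s^2)^2+2s^2(2+s^2-3s^3+s^4)\\
&\qquad+d^2(120-90s+9s^2+s^4-3d^2),
\end{align*}
and each of the three terms is nonnegative.

Now suppose that $t=\tau+s\ge0$. Put $u=s-d$, $v=s+d$ and
$g(x)=\psi(x-s)=(x-t)_+^6$. Since $g(0)=g'(0)=0$,
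\begin{align*}
A&:=\ell_2-s\ell_3=\psi[-s,-d,d]=\frac{g(v)/v-g(u)/u}{v-u},\\
B&:=\ell_3-2s\chi(-s)=\psi[-s,-s,-d,d]=\frac{g(v)/v^2-g(u)/u^2}{v-u}.
\end{align*}
We have $s^2(2\ell_2\chi(-s)-\ell_3^2)=\ell_2(A-sB)-A^2$ and
$A-sB=\frac12(g(u)/u^2+g(v)/v^2)$. Thus \eqref{disc} is equivalent to
\begin{equation}\label{guv}
4uv\Big(\frac{ug(v)-vg(u)}{v-u}\Big)^2
\le\big(g(u+v)-g(u)-g(v)\big)\big(v^2g(u)+u^2g(v)\big).
\end{equation}
If $t\ge v$, both sides vanish. If $u\le t<v$, then \eqref{guv} says that
$g(u+v)/g(v)\ge(v+u)^2/(v-u)^2$, and indeed
\[
\frac{g(u+v)}{g(v)}=\Big(1+\frac u{v-t}\Big)^6
\ge\Big(\frac v{v-u}\Big)^4\ge\Big(\frac{v+u}{v-u}\Big)^2 .
\]

There remains $0\le t<u$. Put $\alpha=u-t$ and $\beta=v-t$, rescale so that
$\alpha+\beta=1$, and let $z=\alpha\beta\le\frac14$. The quantities
$H_j=(\beta^{j+1}-\alpha^{j+1})/(\beta-\alpha)$ and $P_j=\alpha^j+\beta^j$ are
\begin{gather*}
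H_4=1-3z+z^2,\qquad H_5=1-4z+3z^2,\\
P_4=1-4z+2z^2,\qquad P_5=1-5z+5z^2,\qquad P_6=1-Kz,
\end{gather*}
where $K=6-9z+2z^2\le6$. In this notation \eqref{guv} reads
\begin{equation}\label{poly}
(t^2+t+z)\,Q\le\big((1+t)^6-1+Kz\big)\,G,
\end{equation}
with $Q=4(tH_5+zH_4)^2$ and $G=t^2P_6+2tzP_5+z^2P_4$. The polynomials
\begin{align*}
KP_4-4H_4^2&=2-9z+6z^2-2z^3,\\
KP_5-4H_4H_5&=2-11z+13z^2-3z^3-2z^4,\\
6P_6-4H_5^2&=2-4z-34z^2+84z^3-36z^4
\end{align*}
decrease on $[0,\frac14]$ to the positive values
$\frac3{32},\frac1{128},\frac3{64}$. Therefore
$Q\le KG+(6-K)t^2P_6\le6G$. Moreover $(6-K)zP_6\le9z^2P_4\le9G$. It follows that
\[
(t^2+t+z)Q\le6(t^2+t)G+KzG+9t^2G=(15t^2+6t+Kz)G,
\]
which implies \eqref{poly}.
\end{proof}

For orders between $2$ and $4$ we use the integral inequality of (Haagerup,
1981), in the form stated and reproved in (Mordhorst, 2017):
\begin{equation}\label{haag}
\int_0^\infty\big(e^{-Nu^2/2}-|\cos u|^N\big)\frac{du}{u^{r+1}}\ge0,
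\qquad 2<r<3,\quad N\ge\sqrt2 .
\end{equation}
By \eqref{coin}, bias increases the modulus of the characteristic function
and decreases the variance. The next lemma weighs one effect against the
other.

\begin{lemma}\label{integral}
Let $2<r<4$, $N\ge\sqrt2$, $0\le z\le1$, and
\[
D(u)=e^{-Nu^2/2}-(\cos^2u+z\sin^2u)^{N/2}+\tfrac12Nzu^2 .
\]
Then $\int_0^\infty D(u)u^{-r-1}\,du\ge0$.
\end{lemma}

\begin{proof}
The integral converges, since $D(u)$ is $O(u^4)$ at $0$ and $O(u^2)$ at
$\infty$. If $N\ge2$, the derivative of $x^{N/2}$ on $[0,1]$ is at most
$N/2$, so
\begin{equation}\label{bigN}
(\cos^2u+z\sin^2u)^{N/2}\le|\cos u|^N+\tfrac12Nz\sin^2u .
\end{equation}
If $N<2$, concavity gives the same bound with the last term multiplied by
$|\cos u|^{N-2}$, a factor which is at most $|\cos u|^{-2/3}$.

{\it The case $2<r<3$.} Put $w(u)=\sin^2u\,|\cos u|^{-2/3}$ and
$I(x)=\int_x^\infty(u^2-w(u))u^{-4}\,du$. By these bounds and \eqref{haag}, it
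suffices to prove that
\[
\int_0^\infty\big(u^2-w(u)\big)\frac{du}{u^{r+1}}
=(3-r)\int_0^\infty x^{2-r}I(x)\,dx
\]
is nonnegative. We show that $I\ge0$. The function $w$ is even and
$\pi$-periodic, and
$\sum_{k\in\mathbb Z}(u+k\pi)^{-4}=\csc^4u-\frac23\csc^2u$. Thus, as
$\delta\downarrow0$,
\[
\int_\delta^\infty\frac{w(u)}{u^4}\,du
=\int_\delta^{\pi/2}\frac{\csc^2u-\frac23}{\cos^{2/3}u}\,du+o(1)
=\frac{\cos^{1/3}\delta}{\sin\delta}+o(1)=\frac1\delta+o(1),
\]
so that $I(0)=0$. Next,
$\int_0^\pi w\le2\int_0^{\pi/2}\sin u\cos^{-2/3}u\,du=6$. For $x\ge\pi$ this gives
\[
I(x)\ge\frac1x-6\sum_{k\ge0}\frac1{(x+k\pi)^4}
\ge\frac1x-\frac6{x^4}-\frac2{\pi x^3}>0 .
\]
On $(0,\frac\pi2)$ we have
$(\sqrt w)'=\frac23\cos^{2/3}u+\frac13\cos^{-4/3}u\ge1$ by the
arithmetic-geometric mean inequality, so $u^2-w(u)\le0$ there. On
$(\frac\pi2,\pi]$ the function $u^2-w(u)$ increases. Hence $I$ first increases
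and then decreases on $[0,\pi]$, and it is nonnegative there too.

{\it The case $3\le r<4$.} For $0\le u\le\frac\pi2$, the power series of
$\log\cos u$ and $\log(\sin u/u)$ give $\cos u\le e^{-u^2/2-u^4/12}$ and
$\sin u\le ue^{-u^2/6}$. If $N\ge2$, then by \eqref{bigN},
\[
D(u)\ge e^{-Nu^2/2}\big(1-e^{-Nu^4/12}\big).
\]
If $N<2$, bound $x^{N/2}$ by its tangent at $x=e^{-u^2}$. Since
$e^{(2-N)u^2/2}\sin^2u\le u^2$, this gives
\[
D(u)\ge\tfrac N2e^{(2-N)u^2/2}\big(e^{-u^2}-\cos^2u\big)
\ge\tfrac N2e^{-Nu^2/2}\big(1-e^{-u^4/6}\big).
\]
Now $1-e^{-x}\ge xe^{-x/2}$ for $x\ge0$, and $\max(N,2)u^4/24\le Nu^2/6$ on
$[0,\frac\pi2]$. So in both cases $D(u)\ge\frac N{12}u^4e^{-2Nu^2/3}$ on this
interval. Everywhere else $D\ge-1$. As $u^{3-r}$ is nonincreasing,
\[
\Big(\frac\pi2\Big)^{r-3}\int_0^\infty\frac{D(u)}{u^{r+1}}\,du
\ge\frac{\sqrt N}{12}\int_0^{\pi\sqrt N/2}e^{-2x^2/3}\,dx-\frac8{3\pi^3}.
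\]
The upper limit exceeds $1.8$, so the integral on the right exceeds
$\sqrt{3\pi/8}-\frac5{12}e^{-2.16}>1$. Finally
$\sqrt N/12>0.099$ and $8/(3\pi^3)<0.087$.
\end{proof}

\begin{lemma}\label{shift}
If $W$ is bounded, $\E W=0$ and $2<\alpha\le3$, then for all real $x$,
\[
\|W+x\|_\alpha^2\le\|W\|_\alpha^2+|x|\,\|W\|_\alpha+(\alpha-1)x^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\|W\|_\alpha=1$. Let $M(x)=\E|W+x|^\alpha>0$ and
$h=M^{2/\alpha}$. By H\"older's inequality,
$h''\le2(\alpha-1)M^{2/\alpha-1}\,\E|W+x|^{\alpha-2}\le2(\alpha-1)$.
For $0\le w\le1$ we have $|w^{\alpha-1}-w|\le w-w^2\le\frac14$. Applying this
to $1/w$ when $w>1$ shows that $|w^{\alpha-1}-w|\le\frac14(1+w^\alpha)$ for all
$w\ge0$. Hence
$|h'(0)|=2\,|\E(|W|^{\alpha-1}\operatorname{sgn}W-W)|\le1$, and Taylor's formula
finishes the proof.
\end{proof}

The proof of the theorem now runs along two lines. Parts $(c)$ and $(b)$ come
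from equalizing two summands at a time. Part $(a)$ follows Haagerup's Fourier
scheme for $2<r<4$, including his separate treatment of a dominant summand, and
then climbs two orders by the zero-bias identity of (Goldstein and Reinert,
1997).

\begin{proof}[Proof (of theorem)]
We begin with $(c)$. For $r>6$ the function $x_+^r$ is a positive multiple of
$\int_0^\infty(x-t)_+^6\,t^{r-7}dt$, so take $r=6$. By convexity we may replace
each $\xi_i$ by the variable with values $\pm a_i$ and the same mean $m_i$.
Write $b_i=a_i^2$. Then $\E(\sum\xi_i-\tau)_+^6$ is a continuous function on
the compact set of all $(b_i,m_i)_{i\le n}$ with $m_i^2\le b_i$ and with
$\sum b_i$ and $\sum m_i$ prescribed. Among its maximizers, choose one for
which $\sum(b_i^2+m_i^2)$ is least. Suppose that two of the points $(b_i,m_i)$
differ, and replace both by their midpoint. By Lemma \ref{pair}$(b)$, applied
conditionally on the other summands, the result is again a maximizer. It has
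a smaller value of $\sum(b_i^2+m_i^2)$, a contradiction. So all the points
coincide, which proves $(c)$.

By Lemma \ref{reduce}, in $(a)$ and $(b)$ we may replace $F-\E F$ by a sum
$S=\sum Y_i$ of independent coins with radii $a_i=c_i/2$ and biases $\theta_i$.
Note that $Y_i=\xi_i-m_i$, where $\xi_i=\pm a_i$ has mean $m_i=-a_i\theta_i$.
For $r=2$ both inequalities follow from \eqref{coin}.

For $(b)$ with $r\ge6$, apply $(c)$ to $(\xi_i)$ with $\tau=\sum m_i$ and to
$(-\xi_i)$ with $\tau=-\sum m_i$, and add. This gives the claim, because
$\sum(\zeta_i-\E\zeta_i)$ has the law of $2aS_n(p)$ for some $p$, and
$4a^2=\frac1n\sum c_i^2$. For $r=4$, maximize $\E S^4$ over all $(b_i,m_i)$
with only $\sum b_i$ prescribed. By \eqref{coin}, if $a_i>0$ then
\[
\E S^4=\E Y_i^4+6\,\E Y_i^2\,\E(S-Y_i)^2+\E(S-Y_i)^4
\]
is strictly decreasing in $\theta_i^2\in[\frac13,1]$. So $m_i^2\le a_i^2/3$ at
every maximizer. If $R$ is the sum of all but two of the coins, then
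$\E(x-m+R)^4$ differs from $(x-m)^4+6(x-m)^2\E R^2$ by an affine function of
$x$. The midpoint argument, now with Lemma \ref{pair}$(a)$, shows that some
maximizer has i.i.d. summands. Equality in $(b)$ holds for a multiple of
$S_n(p)$ with a maximizing $p$.

We turn to $(a)$. The constant cannot be lowered, by the central limit theorem
for $S_n(\frac12)$. The inequality for $r\ge5$ is contained in (Pinelis, 2006;
Theorem 4.2), so let $2<r<5$. Assume that all $a_i>0$ and $\sum a_i^2=1$. We
shall use
\begin{equation}\label{gam}
\gamma_{r+2}=(r+1)\gamma_r,\qquad
\gamma_r=2^{(r-2)/2}\,\frac{\Gamma(\frac{r+1}2)}{\Gamma(\frac32)}\ge2^{(r-2)/2}
\qquad(r\ge2).
\end{equation}
Let $T$ be uniform on $[-1,1]$ and independent of the coins. A coin satisfies
$\E Yh(Y)=a^2(1-\theta^2)\,\E h'(aT+a\theta)$ for $h\in C^1$. Writing
$|S|^r=\sum Y_i|S|^{r-1}\operatorname{sgn}S$, we obtain
\begin{equation}\label{stein}
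\E|S|^r=(r-1)\sum_{i=1}^na_i^2(1-\theta_i^2)\,\E|W_i+a_i\theta_i|^{r-2},
\qquad W_i=S-Y_i+a_iT .
\end{equation}

{\it The case $r=4$.} Here $\E(W_i+a_i\theta_i)^2\le1+\theta_i^2$, so
\eqref{stein} gives $\E S^4\le3$.

{\it The case $2<r<4$.} Suppose first that $b=a_i^2\ge1/\sqrt2$ for some $i$,
and put $z=\theta_i^2$. By \eqref{coin} and the case $r=4$ applied to $S-Y_i$,
\begin{align*}
\E S^4&\le b^2(1+2z-3z^2)+6b(1-b)(1-z)+3(1-b)^2\\
&=3-2b^2+2b(4b-3)z-3b^2z^2\le3-2b^2+\tfrac13(4b-3)_+^2 .
\end{align*}
For $1/\sqrt2\le b\le\frac34$ the last expression is at most $2$. On
$[\frac34,1]$ it is convex, with end values $\frac{15}8$ and $\frac43$. Thus
$\E S^4\le2$, and H\"older's inequality and \eqref{gam} give
\[
\E|S|^r\le(\E S^2)^{(4-r)/2}(\E S^4)^{(r-2)/2}\le2^{(r-2)/2}\le\gamma_r .
\]

Otherwise $N_i=a_i^{-2}\ge\sqrt2$ for every $i$. By scaling, there is a
constant $C_r>0$ with
\[
|x|^r=C_r\int_0^\infty\big(\cos tx-1+\tfrac12t^2x^2\big)\frac{dt}{t^{r+1}},
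\qquad x\in\mathbb R .
\]
We have $\E S^2=1-\sum a_i^2\theta_i^2$. By \eqref{coin} and the
arithmetic-geometric mean inequality with weights $a_i^2$,
\[
\E\cos tS\le\sum_{i=1}^na_i^2\big(\cos^2a_it+\theta_i^2\sin^2a_it\big)^{N_i/2}.
\]
Let $D_i$ be the function of Lemma \ref{integral} with $N=N_i$ and
$z=\theta_i^2$. Then
\[
\gamma_r-\E|S|^r\ge C_r\sum_{i=1}^na_i^2\int_0^\infty D_i(a_it)\frac{dt}{t^{r+1}}\ge0 .
\]

{\it The case $4<r<5$.} Put $\alpha=r-2\in(2,3)$, fix $i$ and drop it from the
notation, and let $z=\theta^2$. By \eqref{gam} and \eqref{stein} it suffices
to prove
\begin{equation}\label{climb}
(1-z)\,\E|W+a\theta|^\alpha\le\gamma_\alpha .
\end{equation}
We may write $T=\sum_{k\ge1}2^{-k}\varepsilon_k$ with independent fair signs
$\varepsilon_k$. So $W$ is a uniformly convergent sum of independent coins
whose squared radii add up to $\rho^2=1-\frac23a^2$. The result already proved
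at order $\alpha$ extends to such sums by passing to the limit.

If $z\ge\frac38$, let $Y'$ be an independent coin equal to $a\theta$ with
probability $1-z$ and to $-a\theta(1-z)/z$ with probability $z$. Its squared
radius is $a^2/(4z)\le\frac23a^2$. Hence
\[
(1-z)\,\E|W+a\theta|^\alpha\le\E|W+Y'|^\alpha\le\gamma_\alpha .
\]

If $z<\frac38$, put $\nu=\gamma_\alpha^{1/\alpha}\ge1$ and
$\kappa=a\sqrt{2/3}$, so that $\|W\|_\alpha\le\nu\rho$ and
$\rho^2+\kappa^2=1$. By \eqref{gam},
$(\alpha-1)\nu^{-2}\le(\alpha-1)2^{2/\alpha-1}$. The right side increases on
$[2,3]$ to $2^{2/3}<\frac85$. Lemma \ref{shift} therefore gives
\[
\nu^{-2}\|W+a\theta\|_\alpha^2
\le\rho^2+\sqrt{3z/2}\,\rho\kappa+\tfrac{12}5z\kappa^2 .
\]
Let $\Lambda=(1-\frac23z)^{-1}\in[1,\frac43]$. This quadratic form is at most
$\Lambda(\rho^2+\kappa^2)=\Lambda$, because $\Lambda-1$ and
$\Lambda-\frac{12}5z$ are nonnegative and
\[
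(\Lambda-1)\big(\Lambda-\tfrac{12}5z\big)
=\tfrac23z\big(\Lambda^2-\tfrac{18}5\Lambda+\tfrac{18}5\big)
\ge\tfrac23\cdot\tfrac{26}{45}\,z\ge\tfrac38z .
\]
Finally $\Lambda\le(1-z)^{-2/3}\le(1-z)^{-2/\alpha}$, and \eqref{climb} follows.
\end{proof}

\begin{remark}
Part $(c)$ is false for $r=5$. Take $a_1=0.2$, $a_2=0.1$, $m_1=-0.1$,
$m_2=-0.07$ and $\tau=-1$. For $\psi(x)=(1+x)^5$, Lemma \ref{identity} has
$sd=-y=0.03$, $\ell_2=10.5$, $\ell_3=10.1$ and $\chi(x)=5+x$. So
$\E\psi(V)-\E\psi(U)=(0.03)^2(5.25-10.1+4.83)<0$.
\end{remark}

\begin{remark}
For $\lambda>0$ we have
$e^{\lambda x}=\frac{\lambda^7}{6!}\int_{\mathbb R}(x-\tau)_+^6e^{\lambda\tau}d\tau$.
So $(c)$ transfers the binomial Chernoff bound to unequal ranges. In the
notation of $(c)$, with $a>0$, $\mu=\sum\E\xi_i$ and $\mu\le x\le na$,
\[
P\Big(\sum_{i=1}^n\xi_i\ge x\Big)\le
\exp\Big\{-n\,\mathrm{kl}\Big(\frac12+\frac x{2na},\ \frac12+\frac\mu{2na}\Big)\Big\},
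\]
where $\mathrm{kl}(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$. For equal
ranges this is Theorem 1 of (Hoeffding, 1963). Since
$\mathrm{kl}(u,p)\ge2(u-p)^2$, it also contains Theorem 2 of that paper.
\end{remark}

We return to estimation. Assuming that the $c_i$ are not all zero, define the
effective sample size at accuracy $\epsilon>0$ by
$\tilde n=\epsilon^2/\sum c_i^2$. For a sample proportion this is the quantity
$n\epsilon^2$ used in (Jennings-Shaffer, Skinner and Waymire, 2017).

\begin{corollary}
Let $X_1,\dots,X_n$ be independent and let $F$ satisfy \eqref{bd}. For every
$\epsilon>0$ and every real $r\ge2$,
\[
P(|F-\E F|\ge\epsilon)\le\gamma_r(4\tilde n)^{-r/2}.
\]
If $\tilde n\ge\frac12$, the right side is minimized over $r\ge2$ at an order
in $[4\tilde n-1,4\tilde n]$, and at $r=4\tilde n$ it is at most
$\sqrt2\,e^{-2\tilde n}$.
\end{corollary}

\begin{proof}
The bound is Chebyshev's inequality combined with Theorem \ref{mainthm}$(a)$.
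Its logarithmic derivative in $r$ is
$\frac12\big(\Psi(\frac{r+1}2)-\log2\tilde n\big)$, where $\Psi=\Gamma'/\Gamma$.
The standard estimates $\log(x-\frac12)<\Psi(x)<\log x$ locate the minimum.
The first of them also shows that $\gamma_r(e/r)^{r/2}$ is increasing, and its
limit is $\sqrt2$ by Stirling's formula.
\end{proof}

For example, $r=4$ shows that any such statistic with $\sum c_i^2\le1/775$
lies within $0.05$ of its mean with probability at least $95\%$. The rule that
Jennings-Shaffer, Skinner and Waymire drew from the normal limit of the
binomial may thus be used at every sample size.

\medskip
\noindent{\bf Rule of Thumb:} {\it For a statistic of independent observations
with bounded differences and $\tilde n\ge\frac12$, use the normal moment of
order $4\tilde n$ in Chebyshev's inequality. The resulting bound is rigorous
for every $n$.}

\section{References}

\begingroup
\setlength{\parindent}{0pt}
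\setlength{\parskip}{6pt}

Bentkus, V. (2004), ``On Hoeffding's inequalities'', Ann. Probab. 32,
1650--1673.

Bentkus, V. (2007), ``On measure concentration for separately Lipschitz
functions in product spaces'', Israel J. Math. 158, 1--17.

Eaton, M.L. (1970), ``A note on symmetric Bernoulli random variables'',
Ann. Math. Statist. 41, 1223--1226.

Efron, B. (1969), ``Student's $t$-test under symmetry conditions'',
J. Amer. Statist. Assoc. 64, 1278--1302.

Goldstein, L., and Reinert, G. (1997), ``Stein's method and the zero bias
transformation with application to simple random sampling'',
Ann. Appl. Probab. 7, 935--952.

Haagerup, U. (1981), ``The best constants in the Khintchine inequality'',
Studia Math. 70, 231--283.

Hoeffding, W. (1956), ``On the distribution of the number of successes in
independent trials'', Ann. Math. Statist. 27, 713--721.

Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random
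variables'', J. Amer. Statist. Assoc. 58, 13--30.

Jennings-Shaffer, C., Skinner, D.R., and Waymire, E.C. (2017), ``When fourth
moments are enough'', arXiv:1711.07288.

Komorowski, R. (1988), ``On the best possible constants in the Khintchine
inequality for $p\ge3$'', Bull. London Math. Soc. 20, 73--75.

McDiarmid, C. (1989), ``On the method of bounded differences'', in Surveys in
Combinatorics, London Math. Soc. Lecture Note Ser. 141, 148--188.

Mordhorst, O. (2017), ``The optimal constants in Khintchine's inequality for
the case $2<p<3$'', Colloq. Math. 147, 203--216; arXiv:1601.07850.

Owhadi, H., Scovel, C., Sullivan, T.J., McKerns, M., and Ortiz, M. (2013),
``Optimal uncertainty quantification'', SIAM Rev. 55, 271--345.

Pinelis, I. (2006), ``On normal domination of (super)martingales'',
Electron. J. Probab. 11, 1049--1070; numbering as in arXiv:math/0512382.

Pinelis, I. (2007), ``Exact inequalities for sums of asymmetric random
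variables, with applications'', Probab. Theory Related Fields 139, 605--635.

\endgroup

\end{document}
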